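\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tr}{^{\mathrm{T}}}

\begin{document}
\title{A short proof of the logical consistency and independence of the
Brunelli--Fedrizzi axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
{\small\noindent
Inconsistency indices measure the extent to which the pairwise comparisons of
a decision maker contradict one another. Brunelli and Fedrizzi proposed five
axioms for such indices, together with the theorem that these axioms are
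logically consistent and independent. In this paper we give a short and
self-contained proof of their theorem, which uses neither derivatives nor
eigenvalues. The three non-trivial counterexamples come from one piecewise
linear formula in the logarithms of the entries, and their violations are read
off from four explicit matrices. The proof works for each number $n\geq3$ of
alternatives. The same construction covers Brunelli's sixth axiom and shows
that every subset of the six axioms is the exact set violated by some index.}

\section{Introduction}

A decision maker who compares alternatives two at a time usually gives answers
which do not agree perfectly. Many indices have been designed to quantify the
disagreement, among them those of \citet{Saaty1977} and \citet{Koczkodaj1993}.
To decide which functions are suitable for this purpose, \citet{BF2015}
formulated five axioms, A1--A5. Their Theorem~1 states that the axioms can be
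satisfied together and that none of them follows from the other four.

The difficult part of that theorem is to separate the two monotonicity axioms,
A3 and A4. In the original proof,\footnote{Our comments on the proofs of
\citet{BF2015} and \citet{Brunelli2017} refer to their arXiv versions.} the
independence of A3 rests on the harmonic consistency index of
\citet{SteinMizzi2007}. A limit argument shows that this index violates A3,
and a derivative computation, followed by a chain of inequalities and a
distinction of cases, shows that it satisfies A4. For the independence of A4 a
second index, depending on a parameter, is proposed, and its verification is
omitted. A third construction handles A2.

Later, \citet{Brunelli2017} added a sixth axiom and reused these examples for
the first five. \citet{BF2019} described a large family of indices satisfying
all the axioms, which settles logical consistency but not independence.
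\citet{Csato2019} gave a brief independence proof for a related system on
matrices of order three. That system does not include A3, and its
counterexample to A4 violates A3 as well. Other axiomatic systems, such as that
of \citet{KU2018}, are reviewed by \citet{Pant2024}.

Here we replace the three constructions for A2, A3 and A4 with the single
formula $\min\{2T,T+g\}$, where $T$ is the largest logarithmic error on a triple
of alternatives and $g\geq0$. When one comparison moves away from its
consistent value, $T$ grows exactly as fast as the logarithm of that comparison
changes. Thus A4 holds whenever $g$ changes no faster, and no further
computation is needed.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:indices}
defines the indices. Section~\ref{sec:axioms} recalls the axioms and contains
the whole proof of the theorem. Section~\ref{sec:more} states two extensions,
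which are proved in the appendix, and Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{pairwise comparison matrix} is a matrix $\bA=(a_{ij})_{n\times n}$ with
$a_{ij}>0$ and $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{consistent} if
$a_{ik}=a_{ij}a_{jk}$ for all $i,j,k$. We write $\mathcal{A}$ for the set of
pairwise comparison matrices of all orders $n\geq3$, and $\mathcal{A}^*$ for
the subset of consistent ones. An \emph{inconsistency index} is a function
$I:\mathcal{A}\to\mathbb{R}$.

For $b\geq0$, let $\bA(b)=(a_{ij}^b)$. For $\delta\in\mathbb{R}$, let
$\bA_{pq}(\delta)$ be the matrix in which $a_{pq}$ and $a_{qp}$ are raised to
the power $\delta$ and the other entries are unchanged. We use the standard
additive representation (see, e.g., \citealt{Barzilai1998}),
\[
\ell_{ij}=\ell_{ij}(\bA)=\log_2a_{ij}.
\]
Then $\ell_{ji}=-\ell_{ij}$, and $\bA$ is consistent if and only if
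$\ell_{ij}+\ell_{jk}+\ell_{ki}=0$ for all $i,j,k$.

\section{Inconsistency indices}\label{sec:indices}

We need the largest error on a triple and the strength of the strongest
judgment,
\[
T(\bA)=\max_{i,j,k}|\ell_{ij}+\ell_{jk}+\ell_{ki}|,
\qquad
M(\bA)=\max_{i,j}|\ell_{ij}|.
\]

\begin{definition}[Indices $I_1,\ldots,I_5$]
Let $I_1=0$ and $I_5=\operatorname{sgn}T$. For $k=2,3,4$, let
\begin{equation}\label{eq:form}
I_k=\min\{2T,\;T+g_k\},
\end{equation}
where
\[
g_2=|\ell_{12}|,\qquad g_3=|M-4|,\qquad g_4=|M-2T|.
\]
\end{definition}

The indices $T$, $I_1$ and $I_5$ are not new. The function $1-2^{-T}$ is the
index of \citet{Koczkodaj1993} and \citet{DK1994}, for which the axioms were
verified by \citet{Brunelli2017}. The constant index plays the same role in
\citet{Csato2019} as it does here, and $I_5$ is taken from \citet{BF2015}.
All the properties that we need are proved below.

\section{Axioms}\label{sec:axioms}

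The requirements A1--A5 of \citet{BF2015} on an index $I$ are the following.

\begin{axiom}[Unique value for consistency]
There is a unique $\nu\in\mathbb{R}$ such that, for every $\bA\in\mathcal{A}$,
$I(\bA)=\nu$ if and only if $\bA\in\mathcal{A}^*$.
\end{axiom}

\begin{axiom}[Invariance under permutations]
$I(\bP\bA\bP\tr)=I(\bA)$ for every $\bA\in\mathcal{A}$ and every permutation
matrix $\bP$ of the same order.
\end{axiom}

\begin{axiom}[Monotonicity under intensification]
$I(\bA(b))\geq I(\bA)$ for every $\bA\in\mathcal{A}$ and every $b>1$.
\end{axiom}

\begin{axiom}[Monotonicity on single comparisons]
For every $\bA\in\mathcal{A}^*$ and all $p,q$, the function
$\delta\mapsto I(\bA_{pq}(\delta))$ is non-increasing for $\delta<1$ and
non-decreasing for $\delta>1$.
\end{axiom}

\begin{axiom}[Continuity]
For each order $n$, $I(\bA)$ depends continuously on the entries of $\bA$.
\end{axiom}

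Brunelli and Fedrizzi also adopt the convention that an index takes its minimum
on the consistent matrices. All the indices constructed here respect it, since
they are non-negative and vanish on $\mathcal{A}^*$.

\subsection{Logical consistency and independence}

\begin{theorem}\label{th:main}
Axioms A1--A5 are logically consistent and independent. More precisely, $T$
satisfies all five and, for $k=1,\ldots,5$, index $I_k$ satisfies all of them
except A$k$. This holds on $\mathcal{A}$, and also on the matrices of any fixed
order $n\geq3$.
\end{theorem}

\begin{proof}
Passing from $\bA$ to $\bA(b)$ multiplies every $\ell_{ij}$, and hence $T$ and
$M$, by $b$. Moreover,
\begin{equation}\label{eq:single}
T(\bA_{pq}(\delta))=|\delta-1|\,|\ell_{pq}(\bA)|
\qquad\text{for }\bA\in\mathcal{A}^*.
\end{equation}
Indeed, if $p\neq q$, the sum $\ell_{ij}+\ell_{jk}+\ell_{ki}$ becomes
$\pm(\delta-1)\ell_{pq}(\bA)$ on the triples formed by $p$, $q$ and a third
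alternative, and remains zero on the others. If $p=q$, both sides vanish.

Thus $T$ satisfies A3 and A4. It satisfies A1, A2 and A5 by its definition, so
the axioms are logically consistent. The constant $I_1$ violates only A1.
Index $I_5$ inherits A1--A4 from $T$ and violates A5, since for an inconsistent
$\bA$ the function $b\mapsto I_5(\bA(b))$ jumps at $b=0$.

Next, we check the axioms which $I_2$, $I_3$ and $I_4$ must satisfy.
\begin{description}
\item[A1, A5] All three indices lie between $T$ and $2T$ and are continuous.
\item[A2] $I_3$ and $I_4$ depend only on $T$ and $M$, which are invariant under
permutations.
\item[A3] For $k=2,4$ we have $I_k(\bA(b))=bI_k(\bA)\geq I_k(\bA)$ when $b>1$.
\item[A4] Move $\delta$ farther from $1$, on either side, and let $h$ be the
absolute change of $\ell_{pq}(\bA_{pq}(\delta))$. By (\ref{eq:single}), $T$
increases by $h$. No $\ell_{ij}$ changes by more than $h$, so neither do $M$,
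$g_2$ and $g_3$. Hence, for $k=2,3$, neither term of the minimum
(\ref{eq:form}) decreases.
\end{description}

It remains to exhibit the three violations. Fix $n\geq3$, let $\bC=(w_i/w_j)$ be
the consistent matrix with $\mathbf{w}=(8,1,\ldots,1)$, and let
$\bB=\bC_{12}(2/3)$, so that $c_{12}=8$ is replaced by $b_{12}=4$. Let $\bP$
exchange alternatives $1$ and $3$. Using (\ref{eq:single}), we obtain
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc|l}
 & T & M & \ell_{12} & \\ \hline
\bB=\bC_{12}(2/3) & 1   & 3 & 2   & I_2=I_3=I_4=2\\
\bP\bB\bP\tr      & 1   & 3 & 0   & I_2=1\\
\bB(4/3)          & 4/3 & 4 & 8/3 & I_3=4/3\\
\bC_{12}(1/2)     & 3/2 & 3 & 3/2 & I_4=3/2
\end{array}
\]
In each of the last three rows the index has dropped below its value $2$ at
$\bB$. Therefore $I_2$ violates A2, $I_3$ violates A3 and, since $1/2<2/3<1$,
$I_4$ violates A4.
\end{proof}

\section{On the satisfaction of the axioms}\label{sec:more}

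Theorem~\ref{th:main} is now proved, and we record two further uses of the
construction. The first concerns the axiom A6 added by \citet{Brunelli2017}.

\begin{axiom}[Invariance under inversion of preferences]
$I(\bA\tr)=I(\bA)$ for every $\bA\in\mathcal{A}$.
\end{axiom}

To separate A6 from the other axioms, Brunelli used an alternative which is
preferred to all the others. We borrow this idea and define $I_6$ by
(\ref{eq:form}) with
\[
g_6=\Bigl|\max_i\min_{j\neq i}\ell_{ij}\Bigr|.
\]
Both propositions below hold on $\mathcal{A}$ and for each fixed order
$n\geq3$.

\begin{proposition}\label{prop:six}
Indices $T,I_1,\ldots,I_5$ satisfy A6. Index $I_6$ satisfies A1--A5 but not A6.
\end{proposition}

With Theorem~\ref{th:main}, this gives the logical consistency and independence
of A1--A6, which is Theorem~1 of \citet{Brunelli2017}. The proof given there
takes the original five examples to be invariant under transposition. The next
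example shows that the one for A3 is not, so that a replacement such as $I_3$
is needed.

\begin{example}
For a fixed order, the harmonic consistency index is a strictly decreasing
function of $\sum_j1/s_j$, where $s_j$ is the sum of the $j$th column. For
$n=3$,
\[
\bB=\begin{pmatrix}1&4&8\\1/4&1&1\\1/8&1&1\end{pmatrix}
\]
has column sums $11/8,\,6,\,10$, while $\bB\tr$ has column sums
$13,\,9/4,\,17/8$. The corresponding values of $\sum_j1/s_j$ are $164/165$ and
$1973/1989$, which are different.
\end{example}

The second use comes from the fact that the violations of A2, A3, A4 and A6 all
start from the same matrix $\bB$ and the same value $2$. They can therefore be
combined by taking a minimum, and this leads to \emph{complete independence} in
the sense of \citet{Moore1910}.

\begin{proposition}\label{prop:complete}
For every $S\subseteq\{1,\ldots,6\}$ there is a non-negative index, vanishing on
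$\mathcal{A}^*$, which violates A$k$ if and only if $k\in S$.
\end{proposition}

\section{Discussion and conclusions}\label{sec:discussion}

The construction has a geometric reading. In logarithmic coordinates the
consistent matrices of a given order form a linear subspace. Axiom A3 asks for
monotonicity along rays from the origin, and A4 for monotonicity along
half-lines which leave that subspace in a coordinate direction. An index of the
form (\ref{eq:form}) equals $2T$ at $\bB$ and dips to $T$ where $g_k$ vanishes.
Homogeneity of $g_k$ prevents the dip from causing a decrease along the rays,
and a bound on the slope of $g_k$ does the same along the half-lines. Either
property can be given up while the other is kept.

Our indices are meant as counterexamples and not as practical measures. Whether
the indices used in applications satisfy the axioms is a separate question,
studied by \citet{BF2015} and \citet{Brunelli2017}. The proof above shows that
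the logical consistency and independence of the axioms can be established
without that analysis.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
Transposition changes the sign of every $\ell_{ij}$. It therefore preserves
$T$, $M$ and $|\ell_{12}|$, and with them $I_1,\ldots,I_5$.

The function $g_6$ is non-negative, continuous and invariant under permutations.
It is multiplied by $b$ in passing from $\bA$ to $\bA(b)$, and it changes by at
most $h$ when every $\ell_{ij}$ changes by at most $h$. Thus the checks of
A1--A5 in the proof of Theorem~\ref{th:main} all apply to $I_6$.

For $\bB$, the quantity $\min_{j\neq i}\ell_{ij}$ is $2$ in the first row and
negative in the others. For $\bB\tr$, it is $-3$ in the first row and, since
$n\geq3$, zero in the others. As $T=1$ for both matrices, $I_6(\bB)=2$ and
$I_6(\bB\tr)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
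Let $J$ be the minimum of $2T$ and of the indices $I_k$ with
$k\in S\cap\{2,3,4,6\}$. Then $J$ is continuous, $T\leq J\leq2T$ and $J(\bB)=2$.
We take $I=\varphi(J)$, where, for $t\geq0$,
\[
\varphi(t)=
\begin{cases}
t                  & \text{if }1\notin S,\ 5\notin S,\\
t+\lfloor t\rfloor & \text{if }1\notin S,\ 5\in S,\\
\max\{t-1,0\}      & \text{if }1\in S,\ 5\notin S,\\
\lfloor t\rfloor   & \text{if }1\in S,\ 5\in S.
\end{cases}
\]
The third line is the truncation used by \citet{BF2015} for A1. In every case
$\varphi$ is non-decreasing, $\varphi(0)=0$, and $\varphi(t)<\varphi(2)$ for
$t<2$.
\begin{description}
\item[A1] If $1\notin S$, then $I$ vanishes exactly where $T$ does. If $1\in S$,
then $I$ vanishes on $\mathcal{A}^*$ and also at the inconsistent matrix
$\bB(1/4)$, where $J\leq1/2$.
\item[A2, A3, A4, A6] Each of these axioms is preserved by finite minima and by
non-decreasing transformations, so $I$ satisfies A$k$ if $k\notin S$. If
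$k\in S$, let $\bB'$ be the matrix which was compared with $\bB$ to show that
$I_k$ violates A$k$. Then $J(\bB')\leq I_k(\bB')<2$, so $I(\bB')<I(\bB)$ and $I$
violates A$k$ too.
\item[A5] If $5\notin S$, then $I$ is continuous. On the path $\bB(b)$,
$0\leq b\leq1$, the integer-valued function $\lfloor J\rfloor$ goes from $0$ to
$2$, so it is discontinuous. Hence so is $J+\lfloor J\rfloor$, and $I$ violates
A5 if $5\in S$.\qedhere
\end{description}
\end{proof}

\end{document}
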